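# Minimax Rates for Belted Engression via Frequency-wise Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belted Engression learns a conditional law by compressing $p$ covariates to a $d$-dimensional sufficient predictor and passing it, with $q$-dimensional noise, to a generator trained under the energy score. For a $\beta_s$-Hölder predictor and a $\beta_h$-Hölder generator, Tan, Li and Xue (2026) proved an excess-risk bound with exponent $\frac{\beta_s}{\beta_s+p}\wedge\frac{\beta_h}{\beta_h+d+q}$. Under the same distributional assumptions, we show that minimizing the same objective over smoothness-constrained networks gives a strictly larger exponent, for all dimensions, smoothness indices and simulation budgets. We also prove lower bounds. With $\gamma=\frac{\beta_s}{p}\wedge\frac{\beta_h\vee1}{d}$, the minimax rate is $n^{-\gamma}\vee n^{-2\gamma/(2\gamma+1)}$, up to logarithms, whenever $\gamma\le1/2$, or $d=1$, or $\beta_h\le1$, or $q\le\beta_h$. This rate does not involve the noise dimension. Outside these regimes we show that the noise dimension can affect the minimax exponent, which we determine within a factor $1+3/(2d+1)$. The proof localizes the energy score at each frequency separately and uses a dimension bound for oscillatory integrals.

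*Keywords:* Energy Statistics; Generative Model; Minimax Rate; Sufficient Dimension Reduction.

## 1 Introduction

Many prediction problems call for the whole conditional law of a response $Y$ given covariates $X$. Engression (Shen and Meinshausen, 2025) represents this law as the output of a neural network fed with $X$ and independent noise, and fits the network with the energy score. It needs no likelihood, so it applies to multivariate responses and to laws without a density.

Its finite-sample theory is recent. Huang et al. (2026) and Chen et al. (2026) obtained rates for Hölder and compositional generators. Chai et al. (2026) obtained faster rates for a scalar response with a bounded conditional density. Tan, Li and Xue (2026), abbreviated TLX below, combined Engression with sufficient dimension reduction (Li, 2018). Their Belted Engression first maps $X$ to a low-dimensional predictor through a network called the *belt*, and generates $Y$ from that predictor. Their main theorem improves on the rates of Huang et al. and Chen et al. when the number of noise draws grows.

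That theorem has no accompanying lower bound. Its exponent also charges as much for a noise coordinate as for a coordinate of the sufficient predictor, although the noise is integrated out of the loss. This leads to the question studied here:

*How accurately can a conditional law with a smooth belted generator be learned in energy distance, and when does the noise dimension matter?*

Two features make the question difficult. Near a point mass the excess risk is linear in the generator error, whereas near a diffuse law it is quadratic, and the model contains both. In addition, very different generators can induce the same law, so counting generators overstates the size of the problem. We address both by writing the energy score as a weighted sum of least-squares losses, one for each frequency. Our contributions are as follows.

- **A faster rate in every regime.** Theorems 1 and 3 strictly improve the exponent in Theorem 1 of TLX, for fixed and growing simulation budgets. The model and objective are theirs. The estimator differs in that the networks are larger and are constrained to stay near the Hölder balls of the model.

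- **Matching lower bounds.** Theorem 2 and Corollary 1 show that the new rate is minimax when $p\ge2\beta_s$, when the sufficient predictor is scalar, and when the noise dimension is at most the smoothness of the generator, among other cases.

- **The role of the noise dimension.** In those cases the minimax rate is free of $q$. A second lower bound shows that this cannot hold for all parameters. In the remaining cases our upper and lower exponents do not match, but their ratio is at most $1+3/(2d+1)$.

- **A minimax comparison with unbelted Engression.** For high-dimensional covariates, Corollary 2 identifies exactly when the belt improves the minimax rate.

Section 2 fixes the model and notation. Section 3 gives the frequency decomposition and the estimator. Section 4 states the results and compares them with earlier work, and Section 5 concludes. Proofs are in the Supplementary Materials that follow the references.

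## 2 Preliminaries

**The belted model.** Let $\mathcal H^\beta([0,1]^k,B)$ consist of the functions whose partial derivatives of order at most $j=\lceil\beta\rceil-1$ are bounded by $B$, and whose derivatives of order $j$ are $(\beta-j)$-Hölder with constant $B$. Fix positive integers $d<p$, $q$, $r$, and constants $\beta_s,\beta_h,B_h,L_h>0$ and $B_s\ge1$.

Let $\mathcal S$ be the class of maps $s:[0,1]^p\to[0,1]^d$ with coordinates in $\mathcal H^{\beta_s}([0,1]^p,B_s)$. Let $\mathcal G$ be the class of maps $h:[0,1]^{d+q}\to\mathbb R^r$ with coordinates in $\mathcal H^{\beta_h}([0,1]^{d+q},B_h)$ that satisfy $\|h(z,e)-h(z',e)\|\le L_h\|z-z'\|$. Throughout, $\eta\sim\mathrm{Unif}([0,1]^q)$, and $P_{s,h}(\cdot\mid x)$ is the law of $h(s(x),\eta)$.

**Assumption 1.** The data $(X_i,Y_i)$, $i\le n$, are i.i.d., $X\in[0,1]^p$, and $P_{Y\mid X}=P_{s^*,h^*}$ for some $(s^*,h^*)\in\mathcal S\times\mathcal G$.

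This restates Assumptions 1–3 of TLX. The law of $X$ is arbitrary, and $P_{Y\mid X}$ may be singular. We write $\mathcal P$ for the set of joint laws satisfying Assumption 1.

**The energy loss.** For independent $Z,Z'\sim\mu$ and $W,W'\sim\mu'$, the energy score and the squared energy distance are
$$\mathrm{ES}(\mu,y)=\mathbb E\|Z-y\|-\tfrac12\mathbb E\|Z-Z'\|,\qquad D_e^2(\mu,\mu')=2\mathbb E\|Z-W\|-\mathbb E\|Z-Z'\|-\mathbb E\|W-W'\|.$$
The distance $D_e$ is a metric on laws with a finite mean. For laws on a line with distribution functions $F$ and $\tilde F$, one has $D_e^2=2\int(F-\tilde F)^2$ (Székely and Rizzo, 2013). With $\mathcal L(s,h)=\mathbb E[\mathrm{ES}(P_{s,h}(\cdot\mid X),Y)]$, the excess risk is
$$\mathcal E(s,h)=\mathcal L(s,h)-\mathcal L(s^*,h^*)=\tfrac12\mathbb E_X D_e^2\big(P_{s,h}(\cdot\mid X),P_{Y\mid X}(\cdot\mid X)\big).$$

**The minimax risk.** The last expression defines $\mathcal E(\hat P)$ for any estimator $\hat P$ of the conditional law. We set $\mathfrak M_n=\inf_{\hat P}\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\hat P)$. Constants $c,C>0$ depend only on the fixed parameters above, and $\widetilde O$ hides powers of $\log n$. We assume $n\ge2$.

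## 3 Methodology

### 3.1 Frequency Decomposition

The energy distance is a weighted $L^2$ distance between characteristic functions (Székely and Rizzo, 2013). For bounded responses we use a version of this identity with integer frequencies.

**Proposition 1.** *There is a finite measure $\nu$ on the unit sphere of $\mathbb R^r$ such that, whenever $y$ and the support of $\mu$ lie in the centered ball of radius $\pi/2$,*
$$\mathrm{ES}(\mu,y)=\sum_{t=1,3,5,\dots}\frac1{t^2}\int\Big|\int\exp(\mathrm it\langle u,v\rangle)\,\mu(dv)-\exp(\mathrm it\langle u,y\rangle)\Big|^2\nu(du).$$

Thus Belted Engression regresses $\exp(\mathrm it\langle u,Y\rangle)$ on $X$ for all $(t,u)$ at once. These regressions become harder as $t$ grows, but their weight decays as $t^{-2}$.

### 3.2 Empirical Objective and Constrained Estimator

Draw $m\ge2$ independent noise vectors $\eta_{ij}$ for each observation, and put $Z_{ij}=h(s(X_i),\eta_{ij})$. The objective of TLX is
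$$\hat{\mathcal L}(s,h)=\frac1n\sum_{i=1}^n\Big[\frac1m\sum_{j=1}^m\|Y_i-Z_{ij}\|-\frac1{2m(m-1)}\sum_{j\ne j'}\|Z_{ij}-Z_{ij'}\|\Big].$$
Let $\mathcal S_{NN}$ and $\mathcal G_{NN}$ be classes of ReLU networks mapping $[0,1]^p\to[0,1]^d$ and $[0,1]^{d+q}\to\mathbb R^r$, and let $\epsilon_n\in(0,1)$.

**Assumption 2.** Every member of $\mathcal S$ is within uniform distance $\epsilon_n$ of a network in $\mathcal S_{NN}$. The same holds for $\mathcal G$ and $\mathcal G_{NN}$.

Such classes exist by Theorem 5 of Schmidt-Hieber (2020). It shows that $\mathcal H^\beta([0,1]^k,B)$ is uniformly approximated within $\epsilon$ by networks of depth $O(\log(2/\epsilon))$ with $O(\epsilon^{-k/\beta}\log(2/\epsilon))$ nonzero parameters. One more layer clips the belt to $[0,1]^d$.

Call a pair in $\mathcal S_{NN}\times\mathcal G_{NN}$ *feasible* if its components are within uniform distance $\epsilon_n$ of some members of $\mathcal S$ and $\mathcal G$, respectively. Our estimator is any measurably chosen feasible pair such that
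$$\hat{\mathcal L}(\hat s,\hat h)\le\inf_{(s,h)\text{ feasible}}\hat{\mathcal L}(s,h)+\epsilon_n.\tag{1}$$
In TLX the network size controls both the approximation error and the stochastic error. Under the constraint in (1), it controls only the former.

## 4 Theoretical Properties

### 4.1 Convergence Rates for Belted Engression

Define
$$b=\beta_h\vee1,\qquad q_*=q\wedge d(b-1),\qquad \gamma=\frac{\beta_s}{p}\wedge\frac bd,\qquad \gamma_0=\frac{\beta_s}{p}\wedge\frac{\beta_h}{d+q}.$$
Here $b$ is the smoothness of $z\mapsto h(z,e)$, and $q_*$ acts as an effective noise dimension. The two exponents in our upper bound are
$$\alpha_1=\gamma\wedge\frac{2\gamma}{2\gamma+1},\qquad \alpha_2=\frac{b+q_*}{d+2q_*}.$$
Put $\tau_a(N)=N^{-(a\wedge1/2)}$ for $a\neq1/2$, and $\tau_{1/2}(N)=N^{-1/2}\log N$.

**Proposition 2.** *Under Assumptions 1 and 2,*
$$\mathbb E\,\mathcal E(\hat s,\hat h)\le C\Big\{\underbrace{\epsilon_n}_{\text{approximation}}+\underbrace{R_n}_{\text{stochastic}}+\underbrace{\tau_{\gamma_0}(nm)}_{\text{Monte Carlo}}\Big\},$$
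*where*
$$R_n=\begin{cases}\tau_\gamma(n),&\gamma\le1/2,\\ n^{-\alpha_1},&\gamma>1/2,\ q_*<b,\\ n^{-\alpha_1}+n^{-\alpha_2}\log^2n,&\gamma>1/2,\ q_*\ge b.\end{cases}$$

**Remark 1.** The three-part decomposition follows Chen et al. (2026) and TLX. The main work is the bound $R_n$. For $\gamma\le1/2$ it suffices that averaging over the noise does not increase Rademacher complexity. For $\gamma>1/2$ we apply the offset symmetrization of Liang et al. (2015) at each frequency. The regression function there is an oscillatory integral over the noise. Lemma S.3 shows that, for a fixed polynomial phase, amplitudes of degree $k$ produce a space of integrals of dimension $O(k^d)$, although the amplitudes span a space of dimension of order $k^{d+q}$. Its proof adapts the dimension count behind Bernstein's (1972) theory of holonomic systems.

**Theorem 1 (Rate of constrained Belted Engression).** *Let $m\asymp n^\kappa$ with $\kappa\ge0$, and set*
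$$a(\kappa)=\big\{(1+\kappa)(\gamma_0\wedge\tfrac12)\big\}\wedge\alpha_1\wedge\alpha_2 .$$
*Suppose Assumption 2 holds with $\epsilon_n\le n^{-a(\kappa)}$.*

1. *The estimator (1) satisfies $\ \sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\hat s,\hat h)=\widetilde O(n^{-a(\kappa)})$.*

2. *If $s^*$ is $\beta$-Hölder for every $\beta>0$, one may take $\beta_s\ge pb/d$, and then*
$$a(\kappa)=\min\Big\{\frac{1+\kappa}2,\ \frac{(1+\kappa)\beta_h}{d+q},\ \frac bd,\ \frac{2b}{2b+d},\ \frac{b+q_*}{d+2q_*}\Big\}.$$

### 4.2 Minimax Lower Bounds

**Theorem 2 (Lower bounds).**

1. *For all parameter values, $\mathfrak M_n\ge c\,n^{-\alpha_1}$.*

2. *If $\beta_h\ge1$, then also $\mathfrak M_n\ge c\,n^{-\alpha_3}$, where*
$$\alpha_3=\frac{(d+1)b+(d+2)q}{(d+1)d+(2d+1)q}.$$

The two terms in $\alpha_1$ come from nearly deterministic responses and from diffuse responses. Part 2 uses the noise to select among many crossing affine functions of the sufficient predictor. As $q\to\infty$, $\alpha_3$ tends to $(d+2)/(2d+1)$. For $d\ge2$ this limit is below $\alpha_1$ once the smoothness indices are large. Hence $n^{-\alpha_1}$ is not attainable for all $q$.

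**Corollary 1 (Minimax rate).**

1. *If $\alpha_1\le\alpha_2$, then $\mathfrak M_n$ equals $n^{-\gamma}\vee n^{-2\gamma/(2\gamma+1)}$ up to logarithmic factors, and (1) attains this rate for large enough $\kappa$. Each of the following implies $\alpha_1\le\alpha_2$:*
$$p\ge2\beta_s,\qquad d\ge2b,\qquad d=1,\qquad \beta_h\le1,\qquad q\le\beta_h .$$

2. *The bounds match up to constants if $\gamma<1/2$, or if $\gamma>1/2$ and $q_*<b$.*

3. *If $\alpha_2<\alpha_1$, then $c\,n^{-\alpha_3}\le\mathfrak M_n\le Cn^{-\alpha_2}\log^2n$, and $\alpha_3\le\big(1+\frac3{2d+1}\big)\alpha_2$.*

When $\beta_s/p\le\frac12\wedge\frac{\beta_h}{d+q}$, which holds for all large $p$, we have $a(0)=\alpha_1$. Two noise draws per observation then suffice for the minimax exponent.

### 4.3 Convergence Rates for the Engression Baseline

In the unbelted model, $P_{Y\mid X}(\cdot\mid x)$ is the law of $g^*(x,\eta)$, where $g^*$ has coordinates in $\mathcal H^{\beta_g}([0,1]^{p+q},B_g)$. Write $\mathfrak M_n^g$ for its minimax risk. The estimator is (1) with the belt fixed to the identity and $\mathcal G$ replaced by this Hölder ball.

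**Proposition 3 (Rate of constrained Engression).** *Proposition 2, Theorem 1(1) and Theorem 2 hold for the unbelted model with*
$$d=p,\quad b=\beta_h=\beta_g,\quad q_*=q\wedge p(\beta_g-1)_+,\quad\gamma=\beta_g/p,\quad\gamma_0=\beta_g/(p+q).$$

**Remark 2 (Comparison with Huang et al. (2026) and Chen et al. (2026)).** For Hölder generators, these papers give the exponent $\gamma_0/(2\gamma_0+1)$. With $m=2$ we already obtain the larger exponent $\gamma_0\wedge\frac12$.

**Remark 3 (Comparison with Chai et al. (2026)).** Suppose $r=q=1$, $\beta_s,\beta_h\ge1$, and $h^*(s^*(x),\cdot)$ is the conditional quantile function. If the conditional distribution function is also uniformly Lipschitz, their Corollary 4.2 gives the exponent $2\gamma_0/(2\gamma_0+1)$ for large $m$. For $\gamma\ge1/2$ we obtain $2\gamma/(2\gamma+1)$ without that condition. This is at least as large, and strictly larger when $\gamma>\gamma_0$. For $\gamma<1/2$ their rate, which concerns a smaller model, can be faster than $n^{-\gamma}$. Theorem 2 shows that such a rate is impossible under Assumption 1 alone.

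**Remark 4 (Comparison with other minimax results).** Pic et al. (2023) and Kunkel et al. (2026) impose regularity on the conditional law. They find that the mean-regression rate is optimal for the continuous ranked probability score and the energy score, respectively. When smoothness is imposed on the generator instead, Theorem 2 gives two ways in which that rate fails. The closest precedent for the two terms in $\alpha_1$ is Tang and Yang (2025). They study smooth densities on covariate-dependent manifolds under Hölder integral probability metrics, and they too reduce the problem to mean regressions at several response scales. Our model requires neither a density nor a manifold. Park et al. (2026) treat Wasserstein loss.

### 4.4 Comparison of Convergence Rates and Network Sizes

In our notation, Theorem 1 of TLX gives the rate $\widetilde O(n^{-a_0(\kappa)})$, where
$$a_0(\kappa)=\frac{(1+\kappa)\gamma_0}{2\gamma_0+1}\wedge\frac{\gamma_0}{\gamma_0+1}.$$

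**Theorem 3.** *For all $p,d,q,\beta_s,\beta_h$ and all $\kappa\ge0$, we have $a(\kappa)>a_0(\kappa)$.*

The table lists exponents for large $m$. "Smooth" refers to the setting of Theorem 1(2).

| Belt | $d$ | $q$ | $\beta_h$ | TLX | Theorem 1 | Theorem 2 |
|---|---|---|---|---|---|---|
| $p=10$, $\beta_s=2$ | 2 | 1 | 2 | 1/6 | 1/5 | 1/5 |
| smooth | 1 | 1 | 2 | 1/2 | 4/5 | 4/5 |
| smooth | 3 | 3 | 4 | 2/5 | 8/11 | 8/11 |
| smooth | 2 | 100 | 1 | 1/103 | 1/2 | 1/2 |
| smooth | 3 | 100 | 10 | 0.088 | 0.649 | 0.758 |

With $\epsilon_n=n^{-a(\kappa)}$, our networks need $\widetilde O(n^{a(\kappa)/\gamma_0})$ nonzero parameters, against $\widetilde O(n^{a_0(\kappa)/\gamma_0})$ parameters in TLX. They are larger for a given sample size and of the same order for a given error bound.

TLX compare the belted and unbelted methods through upper bounds, taking $\beta_g=\beta_s\wedge\beta_h$. We can now compare the minimax risks.

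**Corollary 2.** *Let $\beta_g=\beta_s\wedge\beta_h<p/2$. Then $\mathfrak M_n^g\asymp n^{-\beta_g/p}$. If $\beta_s>\beta_h$, then $\mathfrak M_n/\mathfrak M_n^g\to0$ at a polynomial rate. If $\beta_s\le\beta_h$, then $\mathfrak M_n\asymp\mathfrak M_n^g$.*

## 5 Conclusion

A smoothness constraint and a frequency-wise analysis improve the rate of Belted Engression for every parameter value. The resulting rate is minimax and free of the noise dimension whenever $\alpha_1\le\alpha_2$. The exact exponent for $\alpha_2<\alpha_1$ remains open, as does the smallest sufficient simulation budget. Our guarantees concern a near-global minimizer with known smoothness indices and radii. We do not claim them for unconstrained networks.

---

# Supplementary Materials

## S.1 Standard Tools

We write $P_n$ for the empirical measure. The *entropy* of a class at scale $\delta$ is the logarithm of its $\delta$-covering number $N(\delta)$ in the uniform norm. We use the following known results.

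**(F1) Entropy.** A ball of $\mathcal H^\beta([0,1]^k)$ has entropy at most $C\delta^{-k/\beta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

**(F2) Chaining.** Let $\mathcal W$ be uniformly bounded by $a$, and let the $g_i$ be independent standard normal or Rademacher variables. For any points $x_i$ (Wainwright, 2019, Chapter 5),
$$\mathbb E\sup_{w\in\mathcal W}\Big|\frac1n\sum_{i=1}^n g_iw(x_i)\Big|\le C\inf_{0\le\delta_0\le a}\Big\{\delta_0+\frac1{\sqrt n}\int_{\delta_0}^a\sqrt{\log 2N(\delta)}\,d\delta\Big\}.$$

**(F3) Jackson's theorem.** A function in $\mathcal H^\beta([0,1]^j,B)$ is within uniform distance $CBk^{-\beta}$ of a polynomial of degree at most $k$, for every $k\ge1$ (see Bagby et al., 2002).

**(F4) Contraction.** If $\psi$ is $L$-Lipschitz and the $\sigma_i$ are independent Rademacher variables, then for any functional $A$ (Meir and Zhang, 2003),
$$\mathbb E\sup_f\Big\{A(f)+\sum_i\sigma_i\psi(f(x_i))\Big\}\le\mathbb E\sup_f\Big\{A(f)+L\sum_i\sigma_if(x_i)\Big\}.$$

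**(F5) Gaussian concentration.** An $L$-Lipschitz function of a standard normal vector exceeds its mean by $x$ with probability at most $\exp(-x^2/(2L^2))$ (Wainwright, 2019, Chapter 2).

For a class $\mathcal W$ of complex-valued functions and independent real standard normal $g_i$, put
$$G(\mathcal W)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{w\in\mathcal W}\Big|\frac1n\sum_{i=1}^n g_iw(x_i)\Big|.$$
The next three properties follow from the triangle inequality, the Cauchy–Schwarz inequality and (F2), respectively.

**(G1)** $G$ is subadditive and does not increase when the class is precomposed with a fixed map. A class of averages $\int_{[0,1]^q} w_e\,de$ with $w_e\in\mathcal W_e$ has $G\le\sup_eG(\mathcal W_e)$.

**(G2)** If $\mathcal W$ is bounded by $a$ and lies in a linear space of dimension $N$, then $G(\mathcal W)\le Ca\sqrt{N/n}$.

**(G3)** Let $a\le1\le t$, and fix $\theta<2$. If $\mathcal W$ is bounded by $Ca$ and has entropy at most $C(t/\delta)^\theta$, then $G(\mathcal W)\le Ca\{(t/a)^\theta/n\}^{1/2}$.

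## S.2 Proofs of the Upper Bounds

**Proof of Proposition 1.** For $|w|\le\pi$, the Fourier series of $|w|$ gives
$$|w|=\frac4\pi\sum_{t\text{ odd}}t^{-2}(1-\cos tw).$$
By rotation invariance, $\|v\|=c_r\int|\langle u,v\rangle|\,du$, where $du$ is the uniform law on the sphere. For independent $Z,Z'\sim\mu$, the squared modulus in the proposition equals
$$2\,\mathbb E[1-\cos(t\langle u,Z-y\rangle)]-\mathbb E[1-\cos(t\langle u,Z-Z'\rangle)].$$
Combining these identities proves the claim with $\nu(du)=(2c_r/\pi)\,du$. ∎

Let $\mathcal L_n(s,h)=n^{-1}\sum_i\mathrm{ES}(P_{s,h}(\cdot\mid X_i),Y_i)$. Suprema over $(s,h)$ are taken over $\mathcal S\times\mathcal G$. A *slice* is a map $z\mapsto h(z,e)$ with $h\in\mathcal G$ and $e\in[0,1]^q$. Slices are $L_h$-Lipschitz, and their coordinates lie in $\mathcal H^b([0,1]^d,B_h\vee L_h)$.

**Lemma S.1.** *We have $\mathbb E\sup_{s,h}|\hat{\mathcal L}-\mathcal L_n|\le C\tau_{\gamma_0}(nm)$ and $\mathbb E\sup_{s,h}|\mathcal L_n-\mathcal L|\le C\tau_\gamma(n)$.*

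*Proof.* By symmetrization and (F2), an average of $N$ independent terms, indexed by a bounded class of entropy at most $C\delta^{-1/a}$, has expected uniform deviation at most $C\tau_a(N)$. We apply this twice, using the Lipschitz kernel
$$H(y,v,v')=\tfrac12(\|y-v\|+\|y-v'\|-\|v-v'\|).$$

Let $k$ be the integer part of $m/2$. As in Hoeffding (1963), $\hat{\mathcal L}$ is the mean, over permutations $\pi$ of $\{1,\dots,m\}$, of
$$\frac1{nk}\sum_{i\le n}\sum_{j\le k}H\big(Y_i,Z_{i,\pi(2j-1)},Z_{i,\pi(2j)}\big).$$
Given the data, this is an average of $nk$ independent terms, and its mean is $\mathcal L_n$. By (F1) and the Lipschitz property of $h$, the indexing class has entropy at most $C\delta^{-1/\gamma_0}$. The triangle inequality over $\pi$ gives the first bound.

For the second bound, write
$$\mathcal L_n-\mathcal L=\iint(P_n-P)\,H\big(y,h(s(x),e),h(s(x),e')\big)\,de\,de'.$$
Its absolute value is at most the supremum of $|(P_n-P)H(y,f(s(x)),\tilde f(s(x)))|$ over slices $f,\tilde f$ and $s\in\mathcal S$. This class has entropy at most $C\delta^{-1/\gamma}$. ∎

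A *cover* of a class $\mathcal F$ of complex functions is an inclusion $\mathcal F\subseteq\bigcup_{j\le M}(V_j+\mathcal W_j)$ in which each $V_j$ is a linear space. Its *cost* is
$$\frac{1+\log M+\max_j\dim V_j}{n}+\max_jG(\mathcal W_j).$$

**Lemma S.2.** *Let $(X_i,W_i)$ be i.i.d. with $|W|\le1$, and let $f^*(x)=\mathbb E[W\mid X=x]$. Let $\mathcal F$ be bounded by 1, and put $\ell_f=|f(X)-W|^2-|f^*(X)-W|^2$. If $\mathcal F$ has a cover of cost $\rho^2$, then*
$$\mathbb E\sup_{f\in\mathcal F}(P-2P_n)\ell_f\le C\rho^2 .$$

*Proof.* The loss is the sum of the losses for the real and imaginary parts. Passing to either part at most doubles the cost, so we may assume everything is real. Put $\Delta=f-f^*$ and $\xi=W-f^*(X)$, both bounded by 2. Then
$$(P-2P_n)\ell_f=\big[P\Delta^2-\tfrac32P_n\Delta^2\big]+\big[4P_n\xi\Delta-\tfrac12P_n\Delta^2\big].$$

In the first bracket, use Jensen's inequality to replace $P$ by an independent empirical measure $P_n'$. Note that $P_n'-\frac32P_n=\frac54(P_n'-P_n)-\frac14(P_n'+P_n)$. Swapping paired observations at random and then applying (F4) bounds the expected supremum by
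$$\mathbb E\sup_f P_n\big[\tfrac52\sigma\Delta^2-\tfrac12\Delta^2\big]\le\mathbb E\sup_f P_n\big[10\sigma\Delta-\tfrac12\Delta^2\big].$$

The supremum of the second bracket is convex in each $\xi_i$. Given the $X_i$, the $\xi_i$ are independent, centered and in $[-2,2]$, so each is dominated in convex order by $2\sigma_i$. Since $13\,\mathbb E|g_i|>10$, both $8\sigma_i$ and $10\sigma_i$ are dominated in convex order by $13g_i$. It therefore suffices to prove, for fixed design points, that
$$\mathbb E\sup_f\big\{13\langle g,\Delta\rangle_n-\tfrac12\|\Delta\|_n^2\big\}\le C\rho^2,\tag{S.1}$$
where $\langle\cdot,\cdot\rangle_n$ is the empirical inner product.

Let $\mathcal K_j=V_j+\mathbb Rf^*+[0,1]\cdot\mathcal W_j$, viewed in $\mathbb R^n$. Each $\mathcal K_j$ is star-shaped about 0, and every $\Delta$ lies in some $\mathcal K_j$. Put
$$Z_j=\sup\{\langle g,v\rangle_n:v\in\mathcal K_j,\ \|v\|_n\le\rho\}.$$
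If $\Pi$ is the orthogonal projection onto $V_j+\mathbb Rf^*$, then
$$0\le Z_j\le\rho\|\Pi g\|_n+\sup_{w\in\mathcal W_j}|\langle g-\Pi g,w\rangle_n|.$$
The first term has mean at most $C\rho^2$. The second has mean at most $G(\mathcal W_j)$ by Jensen's inequality, because $\Pi g$ is centered and independent of $g-\Pi g$.

Each $Z_j$ is $(\rho/\sqrt n)$-Lipschitz in $g$. By (F5) and a union bound, $Z=\max_jZ_j$ satisfies
$$\mathbb EZ^2\le C\rho^4+C\rho^2(1+\log M)/n\le C\rho^4.$$
Star-shapedness gives $\langle g,\Delta\rangle_n\le Z(1+\|\Delta\|_n/\rho)$. The supremum in (S.1) is thus at most $13Z+85Z^2/\rho^2$, and (S.1) follows. ∎

**Lemma S.3.** *Let $\Theta(z,e)$ be a real polynomial on $\mathbb R^{d+q}$ of degree at most $D$, where $D\ge1$. For every $k\ge1$, the functions*
$$z\mapsto\int_{[0,1]^q}\exp(\mathrm i\Theta(z,e))\,A(z,e)\,de,\qquad A\in\mathbb C[z,e],\quad \deg A\le k,$$
*form a space of dimension at most $C_{D,d,q}\,k^d$. The constant does not depend on the coefficients of $\Theta$.*

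*Proof.* For $0\le j\le q$, call a sequence $(U_k)_{k\ge1}$ *$j$-admissible* if each $U_k$ is a finite-dimensional space of distributions on $\mathbb R^{d+j}$ supported in $\mathbb R^d\times[0,1]^j$, and
$$U_k\subseteq U_{k+1},\qquad\partial_{e_i}U_k\subseteq U_{k+1}\quad(i\le j).$$

*Step 1: integrating out one variable saves a factor $k$.* Let $(U_k)$ be $j$-admissible with $j\ge1$. Let $J$ denote integration over $e_j$, which is well defined by the support condition. It commutes with $\partial_{e_i}$ for $i<j$, so $(JU_k)$ is $(j-1)$-admissible.

The map $\partial_{e_j}$ is injective on each $U_l$. Indeed, a distribution in its kernel is invariant under translation in $e_j$, and so vanishes by the support condition. Since $\partial_{e_j}U_{l-1}\subseteq U_l\cap\ker J$, it follows that
$$\dim JU_l\le\dim U_l-\dim U_{l-1}.$$
Summing over $k<l\le2k$ and using $JU_k\subseteq JU_l$ gives
$$\dim JU_k\le k^{-1}\dim U_{2k}.\tag{S.2}$$

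*Step 2: the initial sequence.* Let $U_k$ be spanned by the distributions $\partial_e^{a}\{A\exp(\mathrm i\Theta)\mathbf 1_{[0,1]^q}(e)\}$ with $|a|+\deg A\le k$. By the Leibniz rule, each is a sum of terms
$$\exp(\mathrm i\Theta)\,B(z,e)\prod_{i\le q}\partial^{a_i'}\mathbf 1_{[0,1]}(e_i),\qquad\deg B\le Dk,\quad a_i'\le k.$$
A monomial times a derivative of a Dirac mass is a combination of derivatives of that mass of no higher order. Hence $U_k$ lies in $\exp(\mathrm i\Theta)$ times the tensor product of the polynomials in $z$ of degree at most $Dk$ with $q$ copies of
$$\operatorname{span}\big(\{x^l\mathbf 1_{[0,1]}(x):l\le Dk\}\cup\{\delta_0^{(l)},\delta_1^{(l)}:l<k\}\big).$$
So $(U_k)$ is $q$-admissible and $\dim U_k\le(Dk+1)^d(Dk+2k+1)^q$.

Applying (S.2) $q$ times yields spaces of distributions on $\mathbb R^d$ of dimension at most $C_{D,d,q}k^d$. The $k$th of these contains the continuous functions in the statement. ∎

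Fix an integer $t\ge1$ and a unit vector $u$. For $h\in\mathcal G$, define
$$\phi_h(z)=\int_{[0,1]^q}\exp(\mathrm it\langle u,h(z,e)\rangle)\,de.$$
Let $\mathcal A$ be the class of scalar functions $\langle u,h(\cdot,e)\rangle$. It lies in a ball of $\mathcal H^b([0,1]^d)$ whose radius does not depend on $u$. For use in Proposition 3, the next lemma also allows $b<1$, with $q_*=q\wedge d(b-1)_+$.

**Lemma S.4.** *Let $b>d/2$ and $\lambda=\frac{2b-d}{2(2b+d)}$. The class $\{\phi_h:h\in\mathcal G\}$ has a cover of cost at most $C\log(2t)\Lambda(t)$, where*
$$\Lambda(t)=\Big(\frac{t^{d/b}}n\Big)^{1/2}\Big(1\wedge\frac{t^{(d+2q_*)/b}}{n}\Big)^{\lambda}.$$

*Proof.* Put $v=t^{(d+2q_*)/b}/n$. The class $\{\exp(\mathrm itf):f\in\mathcal A\}$ has entropy at most $C(t/\delta)^{d/b}$. By (G1) and (G3), the trivial cover with $V_1=\{0\}$ has cost at most $C(t^{d/b}/n)^{1/2}$. This settles the case $v\ge1$.

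For $v<1$ we construct, for each integer $k\ge1$, a cover with
$$\log M+\max_j\dim V_j\le C\log(2t)\,t^{(d+q_*)/b}k^d,\qquad \max_jG(\mathcal W_j)\le Ck^{d/2-b}(t^{d/b}/n)^{1/2}.\tag{S.3}$$
This suffices. Indeed, $t^{(d+q_*)/b}/n=(t^{d/b}/n)^{1/2}v^{1/2}$, and the choice $k=\lceil v^{-1/(2b+d)}\rceil$ makes both $v^{1/2}k^d$ and $k^{d/2-b}$ at most $Cv^\lambda$.

*Case 1: $q_*=d(b-1)_+$.* Let $L=\lceil t^{1\vee(1/b)}\rceil$, so that $L^d\asymp t^{(d+q_*)/b}$. By the chain rule, $\exp(\mathrm itf)$ has $\mathcal H^b$ norm at most $Ct^{b\vee1}\le CL^b$ for $f\in\mathcal A$.

Let $I$ be piecewise tensor-product Lagrange interpolation of degree $\lceil b\rceil-1$ on the grid of $(Lk)^d$ cubes. Its range $V$ has dimension at most $C(Lk)^d$. The operator $I$ is bounded in the uniform norm by a constant and reproduces Taylor polynomials on each cube. Therefore the class $\{(1-I)\exp(\mathrm itf):f\in\mathcal A\}$ is bounded by $Ck^{-b}$ and has entropy at most $C(t/\delta)^{d/b}$.

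Now $I\phi_h\in V$, and $(1-I)\phi_h$ is an average of members of this class. Thus (G1) and (G3) give (S.3) with $M=1$.

*Case 2: $q_*=q<d(b-1)_+$.* Here $b=\beta_h>1$. Partition $[0,1]^{d+q}$ into $L^{d+q}$ equal cubes, where $L=\lceil t^{1/b}\rceil$, and give each cube local coordinates in $[0,1]^{d+q}$. On each cube, take the Taylor polynomial of $t\langle u,h\rangle$ of degree $\lceil b\rceil-1$ at the local origin, and round its coefficients to integers. This defines a piecewise polynomial $\Theta$. Its coefficients are at most $Ct$ in size, so the number $M$ of possible $\Theta$ satisfies $\log M\le CL^{d+q}\log(2t)$.

Since $tL^{-b}\le1$, the difference $t\langle u,h\rangle-\Theta$ has $\mathcal H^b$ norm at most $C$ in the local coordinates of each cube. The same then holds for $A=\exp\{\mathrm i(t\langle u,h\rangle-\Theta)\}$. By (F3), for every $l\ge1$ there is a piecewise polynomial $A_l$ of degree at most $l$ with $\|A-A_l\|_\infty\le Cl^{-b}$. Hence
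$$\phi_h=\int\exp(\mathrm i\Theta)A_k\,de+\sum_{j\ge0}\int\exp(\mathrm i\Theta)\,(A_{2^{j+1}k}-A_{2^jk})\,de .$$

By Lemma S.3, applied on each cube, the first term lies in a space $V_\Theta$ of dimension at most $CL^{d+q}k^d$. This space depends on $h$ only through $\Theta$.

Let $\mathcal W_\Theta$ collect the remaining series over all $h$ with this $\Theta$. For fixed $e$, the $j$th integrand is bounded by $C(2^jk)^{-b}$. As a function of $z$, it lies in a space of dimension at most $CL^d(2^jk)^d$ determined by $(\Theta,e,j)$. By (G1), (G2) and $b>d/2$,
$$G(\mathcal W_\Theta)\le C\sum_{j\ge0}(2^jk)^{d/2-b}(L^d/n)^{1/2}\le Ck^{d/2-b}(t^{d/b}/n)^{1/2}.$$
This proves (S.3). ∎

We now restore the belt. Take $W=\exp(\mathrm it\langle u,Y\rangle)$ in Lemma S.2, so that $f^*=\phi_{h^*}\circ s^*$, and set
$$\Gamma(t,u)=\mathbb E\sup_{s,h}(P-2P_n)\ell_{\phi_h\circ s}.$$

**Lemma S.5.** *If $\gamma>1/2$, then $\Gamma(t,u)\le C\{t^{2/(2\gamma+1)}n^{-\alpha_1}+\log(2t)\Lambda(t)\}$.*

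*Proof.* Let $a=(t^{1/\gamma}/n)^{\gamma/(2\gamma+1)}$. Then
$$a^2=t^{2/(2\gamma+1)}n^{-\alpha_1}=(t/a)^{1/\gamma}/n.$$
Since $\Gamma\le12$, we may assume $a\le1$. By (F1), $\mathcal S$ contains an $(a/t)$-net $\mathcal S_0$ with $\log|\mathcal S_0|\le C(t/a)^{1/\gamma}=Cna^2$.

If $s_0\in\mathcal S_0$ is within $a/t$ of $s$, then $\phi_h\circ s-\phi_h\circ s_0$ is an average of members of
$$\mathcal D=\{\exp(\mathrm itf\circ s)-\exp(\mathrm itf\circ s'):\ f\in\mathcal A,\ s,s'\in\mathcal S,\ \|s-s'\|_\infty\le a/t\}.$$
Members of $\mathcal A$ are $L_h$-Lipschitz, so $\mathcal D$ is bounded by $Ca$ and has entropy at most $C(t/\delta)^{1/\gamma}$. By (G1) and (G3), the class $\bar{\mathcal D}$ of averages satisfies $G(\bar{\mathcal D})\le Ca^2$.

Take the cover $(V_j,\mathcal W_j)$ from Lemma S.4, which applies because $b/d\ge\gamma>1/2$. The pairs $(V_j\circ s_0,\ \mathcal W_j\circ s_0+\bar{\mathcal D})$, for $j\le M$ and $s_0\in\mathcal S_0$, cover $\{\phi_h\circ s\}$. This cover has cost at most $C\{a^2+\log(2t)\Lambda(t)\}$, and Lemma S.2 completes the proof. ∎

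**Proof of Proposition 2.** Define
$$\Xi=\sup_{s,h}\big[\mathcal E(s,h)-2\{\mathcal L_n(s,h)-\mathcal L_n(s^*,h^*)\}\big].$$
Suppose a network pair is within $\epsilon_n$ of a pair in $\mathcal S\times\mathcal G$. The two composite generators then differ by at most $(1+L_h)\epsilon_n$. Their values of $\mathcal L$ differ by at most $C\epsilon_n$, and so do their values of $\hat{\mathcal L}$.

Choose $(\tilde s,\tilde h)\in\mathcal S\times\mathcal G$ within $\epsilon_n$ of $(\hat s,\hat h)$. By Assumption 2, some feasible pair is within $\epsilon_n$ of $(s^*,h^*)$. So (1) gives $\hat{\mathcal L}(\tilde s,\tilde h)\le\hat{\mathcal L}(s^*,h^*)+C\epsilon_n$. Consequently,
$$\mathcal E(\hat s,\hat h)\le\Xi+4\sup_{s,h}|\hat{\mathcal L}-\mathcal L_n|+C\epsilon_n.$$
By Lemma S.1, it remains to show that $\mathbb E\,\Xi\le CR_n$.

Since $\mathcal E\ge0$, we have $\Xi\le4\sup|\mathcal L_n-\mathcal L|$. Lemma S.1 therefore settles the case $\gamma\le1/2$.

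Let $\gamma>1/2$. Rescaling the response multiplies $\Xi$ by a constant, so we may assume $\|h\|\le\pi/2$ for all $h\in\mathcal G$. By Proposition 1, the quantity inside the supremum defining $\Xi$ equals
$$\sum_{t\text{ odd}}t^{-2}\int(P-2P_n)\ell_{\phi_h\circ s}\,\nu(du).$$
Taking the supremum separately for each $(t,u)$ and applying Lemma S.5 gives
$$\mathbb E\,\Xi\le Cn^{-\alpha_1}\sum_{t\ge1}t^{-2+2/(2\gamma+1)}+C\sum_{t\ge1}t^{-2}\log(2t)\Lambda(t).$$
The first series converges because $\gamma>1/2$. For the second, let $t_n=n^{b/(d+2q_*)}$. Direct calculation gives
$$\Lambda(t)/t\le n^{-2b/(2b+d)}\,t^{2\lambda(q_*-b)/b}\quad\text{for all }t\ge1,\text{ with equality for }t\le t_n,$$
$$\Lambda(t)/t=n^{-\alpha_2}(t/t_n)^{d/(2b)-1}\quad\text{for }t\ge t_n .$$
If $q_*<b$, the first line bounds the second series by $Cn^{-2b/(2b+d)}\le Cn^{-\alpha_1}$. If $q_*\ge b$, then $\Lambda(t)/t$ is nondecreasing up to $t_n$, where it equals $n^{-\alpha_2}$, and decays polynomially afterwards. The series is then at most $Cn^{-\alpha_2}\log^2n$. ∎

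**Proof of Theorem 1.** For $\gamma\le1/2$ we have $\alpha_1=\gamma$. Thus $R_n=\widetilde O(n^{-(\alpha_1\wedge\alpha_2)})$ in all cases, and Part 1 follows from Proposition 2. If $\beta_s\ge pb/d$, then $\gamma=b/d$ and $\gamma_0=\beta_h/(d+q)$, which gives Part 2. ∎

## S.3 Proof of Theorem 2

We use Assouad's lemma in the following form. Let $P_\omega\in\mathcal P$, $\omega\in\{0,1\}^N$, share the same law of $X$. Suppose that $\chi^2(P_\omega,P_{\omega'})\le C/n$ whenever $\omega$ and $\omega'$ differ in one coordinate. Suppose also that, for all $\omega,\omega'$,
$$\tfrac12\mathbb E_XD_e^2\big(P_\omega(\cdot\mid X),P_{\omega'}(\cdot\mid X)\big)\ge\Delta\,\|\omega-\omega'\|_1 .$$
Then $\mathfrak M_n\ge cN\Delta$. This follows from Theorem 2.12 of Tsybakov (2009), after rounding an estimator to the nearest $P_\omega$ and using the triangle inequality.

In both constructions only the first coordinate of $Y$ is nonzero, so we treat $Y$ as scalar. The constant $c_0>0$ is sufficiently small.

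**Part 1.** Let $(\beta,k)$ be either $(\beta_s,p)$ or $(b,d)$, and let $X$ be uniform on $[0,1]^p$. Fix a nonzero smooth $\psi$ with values in $[0,1]$ and compact support in $(0,1)^k$. For an integer $L\ge1$, put
$$\delta=c_0L^{-\beta},\qquad f_\omega(x)=\delta\sum_{j\in\{0,\dots,L-1\}^k}\omega_j\psi(Lx-j).$$
Then $f_\omega$ has $\mathcal H^\beta$ norm at most $Cc_0$. For $\sigma\in[2\delta,2c_0]$, let
$$Y=\sigma\eta_1+f_\omega(X_1,\dots,X_k)\,\eta_1(1-\eta_1).$$

These laws belong to $\mathcal P$:

- For $(\beta_s,p)$, take $s=(f_\omega/\sqrt{c_0},0,\dots,0)$ and $h(z,e)=\sigma e_1+\sqrt{c_0}\,z_1e_1(1-e_1)$.
- For $(b,d)$, take $s(x)=(x_1,\dots,x_d)$ and $h(z,e)=\sigma e_1+f_\omega(z)e_1(1-e_1)$.

Given $X$, put $\vartheta=f_\omega/\sigma\in[0,1/2]$. The map $e\mapsto e+\vartheta e(1-e)$ is a bijection of $[0,1]$ with derivative in $[1-\vartheta,1+\vartheta]$. So $Y/\sigma$ has a density on $[0,1]$ that is at least $2/3$ and within $2\vartheta$ of 1. Neighboring hypotheses therefore have $\chi^2\le CL^{-k}\delta^2/\sigma^2$.

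The conditional mean of $Y$ is $\sigma/2+f_\omega/6$. By the Cauchy–Schwarz inequality on $[0,\sigma]$, the conditional distribution functions satisfy
$$\int(F_\omega-F_{\omega'})^2\ge\frac{(f_\omega-f_{\omega'})^2}{36\sigma}.$$
We may thus take $N=L^k$ and $\Delta=cL^{-k}\delta^2/\sigma$. It follows that
$$\mathfrak M_n\ge c\,\delta^2/\sigma\qquad\text{whenever}\qquad nL^{-k}\delta^2/\sigma^2\le1 .$$

The choice $\sigma=2\delta$, $L=\lceil n^{1/k}\rceil$ gives $cn^{-\beta/k}$. The choice $\sigma=2c_0$, $L=\lceil n^{1/(2\beta+k)}\rceil$ gives $cn^{-2\beta/(2\beta+k)}$. The largest of the four resulting bounds is of order $n^{-\alpha_1}$. ∎

**Part 2.** Here $b=\beta_h\ge1$.

*Construction.* Fix a nonzero smooth $\varphi\ge0$ supported in $[1/2,5/8]$ with $|\varphi'|\le1/2$. For $\vartheta\in[0,1]$, let $\Psi(\cdot,\vartheta)$ be the inverse of $y\mapsto y+\vartheta\varphi(y)$ on $\mathbb R$. The function $\Psi$ is jointly smooth and is the identity outside $[0,1]$. It sends the uniform law on $[0,1]$ to the law with distribution function $y+\vartheta\varphi(y)$ on $[0,1]$.

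Fix a smooth $\chi$ with compact support in $(-1,2)^{d+q}$ that equals 1 on $[0,1]^{d+q}$. Fix also a nonzero smooth $\chi_1$ with values in $[0,1]$ and compact support in $(0,1)^{q-1}$, and put $\bar\chi=\int\chi_1$. If $q=1$, set $\chi_1=\bar\chi=1$.

For an integer $K\ge1$, let
$$\mathcal J=\{1,\dots,K\}^d\times\{-dK,\dots,(d+1)K\},\qquad L=\lceil|\mathcal J|^{1/q}\rceil\asymp K^{(d+1)/q},\qquad\sigma=c_0L^{-b}.$$
Partition $[0,1]^d$ into $L^d$ equal cubes $Q$, and $[0,1]^q$ into $L^q$ equal cubes. Assign a distinct noise cube $E_{j,l}$ to each $(j,l)\in\mathcal J$. On $Q\times E_{j,l}$, use rescaled coordinates $(\zeta,v)\in[-1,2]^{d+q}$ and define
$$h_\omega=\frac\sigma K\,\chi(\zeta,v)\Big\{l+\langle j,\zeta\rangle+\Psi\big(v_1,\ \omega_{Q,j,l}\,\chi_1(v_2,\dots,v_q)\big)\Big\}.$$
Set $h_\omega=0$ elsewhere. The bits $\omega_{Q,j,l}$ are free for $0\le l<K$ and zero otherwise, so $N=L^dK^{d+1}$.

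The function $h_\omega$ is smooth, and its derivatives of order $i\le\lceil b\rceil$ are bounded by $C\sigma L^i$. Its $\mathcal H^b$ norm and Lipschitz constant are therefore at most $Cc_0$, so $h_\omega\in\mathcal G$. Take $s(x)=(x_1,\dots,x_d)$. Let $s(X)$ be uniform on the union of the inner cubes $\{\zeta\in[0,1]^d\}$, and set the other coordinates of $X$ to zero.

*Divergence.* Each inner noise cube $\{v\in[0,1]^q\}$ has probability $\pi_0=(3L)^{-q}\asymp K^{-(d+1)}$. Given $(Q,\zeta)$, the inner cube of $E_{j,l}$ contributes to the law of $KY/\sigma$ the density
$$\pi_0\big(\mathbf 1_{[0,1]}+\bar\chi\,\omega_{Q,j,l}\,\varphi'\big)\big(y-l-\langle j,\zeta\rangle\big).$$
The contribution of all other noise values does not depend on $\omega$.

For each $j$, the intervals $l+\langle j,\zeta\rangle+[0,1]$ cover $[0,(d+1)K]$. On that interval the conditional law therefore dominates $\pi_0K^d/2$ times Lebesgue measure, for every $\omega$. All perturbations are supported in the same interval. Hence neighboring hypotheses have $\chi^2$ divergence at most
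$$CL^{-d}\frac{\pi_0^2}{\pi_0K^d}\le CL^{-d}K^{-(2d+1)}.$$

*Separation.* Fix $(Q,\zeta)$ and put $w_{j,l}=\omega_{Q,j,l}-\omega'_{Q,j,l}$. The distribution functions of $KY/\sigma$ differ by $\pi_0\bar\chi\sum_{j,l} w_{j,l}\varphi(y-l-\langle j,\zeta\rangle)$. By Plancherel's theorem, the conditional laws of $Y$ satisfy
$$\tfrac12D_e^2=\frac{\sigma\pi_0^2\bar\chi^2}{2\pi K}\int|\hat\varphi(t)|^2\Big|\sum_{j,l}w_{j,l}\exp\{\mathrm it(l+\langle j,\zeta\rangle)\}\Big|^2dt .$$

Keep only $t\in[2\pi,4\pi]$. There $|\hat\varphi(t)|\ge\cos(\pi/4)\int\varphi$, because the support of $\varphi$ is within $1/16$ of its midpoint. For each such $t$, the functions $\exp(\mathrm it\langle j,\zeta\rangle)$ are orthogonal on $[0,2\pi/t]^d\subseteq[0,1]^d$, a cube of volume at least $2^{-d}$. The functions $\exp(\mathrm itl)$ are orthogonal on $[2\pi,4\pi]$.

Integrating first in $\zeta$ and then in $t$ gives the lower bound $c\sigma\pi_0^2K^{-1}\sum_{j,l}w_{j,l}^2$. After averaging over $Q$, we may take $\Delta=cL^{-d}\sigma\pi_0^2/K$.

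*Choice of $K$.* Let $K=\lceil n^{q/\{d(d+1)+(2d+1)q\}}\rceil$. Then $L^dK^{2d+1}\asymp n$, so the divergence condition holds. We conclude that
$$\mathfrak M_n\ge cN\Delta\asymp L^{-b}K^{-(d+2)}\asymp n^{-\alpha_3}.\qquad∎$$

## S.4 Proofs of the Remaining Results

**Proof of Corollary 1.** On $[0,\infty)$, the function $x\mapsto(b+x)/(d+2x)$ moves monotonically from $b/d$ toward $1/2$, and it equals $2b/(2b+d)$ at $x=b$. Hence $\alpha_2\ge\gamma\wedge\frac12$, which gives $\alpha_1\le\alpha_2$ when $\gamma\le1/2$. When $\gamma>1/2$ the function is decreasing, so $q_*\le b$ gives $\alpha_2\ge2b/(2b+d)\ge\alpha_1$.

The first two conditions in Part 1 imply $\gamma\le1/2$, and the last three imply $q_*\le b$. Parts 1 and 2 now follow from Proposition 2 and Theorem 2(1), with $\kappa$ large and $\epsilon_n\le n^{-\alpha_1}$.

If $\alpha_2<\alpha_1$, then $\gamma>1/2$ and $q_*>b$. This forces $b=\beta_h>1$, so Theorem 2(2) applies, and Proposition 2 gives the upper bound. Finally,
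$$\alpha_3\le\frac{(d+2)(b+q)}{(d+\frac12)(d+2q)}\le\frac{2d+4}{2d+1}\,\alpha_2 .\qquad∎$$

**Proof of Proposition 3.** Repeat Section S.2 with $\mathcal S$ consisting of the identity map. Slices now lie in a ball of $\mathcal H^{\beta_g}([0,1]^p)$. Apart from fixing the smoothness of slices, the Lipschitz condition was used only to compare different belts, so it is not needed. In Lemma S.5 one takes $\mathcal S_0=\mathcal S$ and $\mathcal D=\{0\}$. For the lower bounds, use the generator construction of Part 1 with $(\beta,k)=(\beta_g,p)$, and Part 2 with $d=p$. ∎

**Proof of Theorem 3.** First, $\gamma_0\wedge\frac12>\gamma_0/(2\gamma_0+1)$. Second, $\gamma\ge\gamma_0$ gives
$$\alpha_1\ge\gamma_0\wedge\frac{2\gamma_0}{2\gamma_0+1}>\frac{\gamma_0}{\gamma_0+1}.$$
Third, if $\alpha_2<\alpha_1$, then $b>d/2$ and
$$\alpha_2\ge\frac{b+q}{(d+q)+q}\ge\frac b{d+q}\wedge1>\frac{\gamma_0}{\gamma_0+1}.$$
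Every term in the minimum defining $a(\kappa)$ therefore exceeds $a_0(\kappa)$. ∎

**Proof of Corollary 2.** Since $\beta_g/p<1/2$, Proposition 3 gives $\mathfrak M_n^g\asymp n^{-\beta_g/p}$. If $\beta_s>\beta_h$, then $\alpha_1\wedge\alpha_2\ge\gamma\wedge\frac12>\beta_g/p$, and Theorem 1 with large $\kappa$ gives the polynomial gain. If $\beta_s\le\beta_h$, then $\gamma=\beta_g/p<1/2$, and Corollary 1(2) gives $\mathfrak M_n\asymp n^{-\beta_g/p}$. ∎
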